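# Matrix-analytic methods for stochastic fluid-fluid models with level-dependent rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic fluid-fluid models in which the rates of the second buffer are piecewise constant functions of the level of the first. We assume nonzero rates, a stable first buffer, a nonzero mean drift in the second, and a generic condition on the directions of movement. We construct explicit matrices of order $N$ that give the first-return distribution from a piecewise matrix-exponential initial law, with total variation error at most $\exp(-K^{-1}\log^2N)$. They also give the stationary distribution when both buffers are stable. On this class of models the rate is optimal among piecewise matrix-exponential formulas. For a family of models with three phases and one threshold, a stationary density has singularities that are dense in an interval, and every formula with at most $N$ pieces of order at most $N$ has error at least $\exp(-K\log^2N)$.

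## 1 Introduction

A stochastic fluid model (SFM) describes a buffer whose content changes at a rate chosen by a finite Markov chain [1, 2]. Its stationary law is computed from one finite matrix of first-return probabilities. Many systems contain a second buffer whose rate also depends on the content of the first. Examples are a server that shifts capacity when a priority queue passes a threshold [10], and a coral that draws on stored lipids when its algal density is low [3, 4]. Bean and O'Reilly [4] introduced stochastic fluid-fluid models (SFFMs) for such systems and expressed their stationary distribution through a first-return operator $\Psi$. To use this theory, one has to replace $\Psi$ by finite matrices.

Bean, O'Reilly and Palmowski [5] proposed matrix formulas for rates that do not depend on the level. They require an exponential initial law and an infinite family of boundary conditions, which they verify for special generators and proportional absolute rates. They name piecewise constant rates as a next problem. We solve that problem for arbitrary generators and generic nonzero rates, and we find the best rate of convergence that a piecewise matrix-exponential formula can have on this class.

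The model $\{(\varphi(t),X(t),Y(t)):t\ge0\}$ is the following.

- The phase $\varphi(t)$ is an irreducible Markov chain on a finite set $\mathcal S$, with generator $\mathbf T$.
- In phase $i$ the level $X$ changes at rate $c_i$, and it is reflected at $0$.
- Thresholds $0=L_0<L_1<\dots<L_m=\infty$ define the layers $I_a=(L_{a-1},L_a)$. In phase $i$ the level $Y$ changes at rate $r_i^a$ when $X\in I_a$ and at rate $r_i^0$ when $X=0$. It is also reflected at $0$.

Write $Z(t)=(\varphi(t),X(t))$ and $E=\mathcal S\times[0,\infty)$, and let $r(z)$ be the rate of $Y$ in state $z\in E$. Put $E^\pm=\{z:\pm r(z)>0\}$ and $\mathcal S_\pm=\{i:\pm c_i>0\}$. For a measure $\mu$ on $E^+$, define
$$\widetilde Y(t)=\int_0^tr(Z(s))\,ds,\qquad \theta=\inf\{t>0:\widetilde Y(t)=0\},\qquad \mu\Psi=\int\mu(dz)\,\mathbb P_z(\theta<\infty,\ Z(\theta)\in\cdot\,).\tag{1}$$

**Assumption 1.** All $c_i$ and $r_i^a$ are nonzero, and $\mathcal S_+\neq\varnothing$. The mean drift of $X$ is negative, so $Z$ has a stationary law $\pi$. The mean drift $\bar r=\int r\,d\pi$ is nonzero.

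A *class* is a maximal set of phases with the same $c_i,r_i^1,\dots,r_i^m$. The *slope* of phase $i$ in layer $a$ is $\sigma_i^a=r_i^a/c_i$.

**Assumption 2.** In every layer, different classes have different slopes.

Assumption 2 holds for generic rates and allows phase-type sojourn times. The rate of $Y$ may change sign at a threshold. Both assumptions are in force throughout, and our results are as follows.

- For piecewise matrix-exponential $\mu$, explicit matrices of order $\exp(O(\sqrt{\log(1/\varepsilon)}))$ give $\mu\Psi$ to within $\varepsilon$ in total variation (Theorem 1). This order grows more slowly than every power of $1/\varepsilon$.
- If $\bar r<0$, the same matrices give the joint stationary distribution (Theorem 2).
- For an explicit family of models, no exact formula with finitely many smooth pieces exists, and piecewise matrix-exponential formulas need size $\exp(\Omega(\sqrt{\log(1/\varepsilon)}))$ (Theorem 3).

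Earlier results for level-dependent rates concern special structures, such as the tandem queues solved in [13] and the bounds in [10]. For general SFFMs, a discontinuous Galerkin scheme is developed and tested numerically in [3], and further approximations of the driving queue are studied in [11]. We know of no error bound for $\Psi$ or for the joint stationary distribution for these schemes.

Those schemes discretise the generator of $Z$. We discretise the operator $M$ of expected visits of $\widetilde Y$ to level zero, which can be written down exactly. The relation between $M$ and $\Psi$ is due to Samuelson, O'Reilly and Bean [14] for SFMs, and its use for SFFMs was proposed in [5]. We also borrow three classical ideas: multiple-reflection series [7], the transport of discontinuities along characteristics [8], and meshes that follow the breakpoints of a solution, as for delay equations [6].

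Section 2 collects the basic facts about $M$. Section 3 contains the matrix formula for $\Psi$, and Section 4 the stationary distribution. Section 5 proves optimality, and Section 6 concludes. Two preliminary lemmas are proved in the Appendix.

## 2 Preliminaries

The letter $K$ denotes a constant that may change from line to line. It may depend on the model, the initial law and fixed auxiliary parameters, but not on the indices $k,l,d,n,N$. Operators act on measures from the right. Put $\mathbf C=\mathrm{diag}(c_i)$ and $\mathbf R_a=\mathrm{diag}(r_i^a)$.

For a small $\gamma>0$, let $V(x)=e^{\gamma x}$ and $\|\rho\|=\int V\,d|\rho|$. This norm dominates total variation. A signed or complex measure $\rho$ on $E$ is *admissible* if $\|\rho\|<\infty$ and it consists of a density on $x>0$ and an atom at $x=0$ carried by $\mathcal S_-$. Densities and atoms are row vectors.

### 2.1 Visits of $\widetilde Y$ to a level

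Define
$$G(y)(z,\cdot)=\mathbb E_z\sum_{t>0:\ \widetilde Y(t)=y}\frac{I(Z(t)\in\cdot\,)}{|r(Z(t))|},\qquad M(z,dz')=G(0)(z,dz')\,|r(z')|\,I(z'\in E^-).\tag{2}$$
Thus $G(y)$ is the occupation density at level $y$, and $M$ counts the downcrossings of level zero. The transform of $G$ is
$$\widehat G(\beta)(z,\cdot)=\int_{-\infty}^\infty e^{\beta y}G(y)(z,\cdot)\,dy=\int_0^\infty\mathbb E_z\big[e^{\beta\widetilde Y(t)};Z(t)\in\cdot\,\big]dt.\tag{3}$$

**Lemma 1.** *Let $\gamma>0$ be small enough, and then let $\eta$ be small enough in modulus, with $\eta\bar r<0$.*

*(a) For all $\rho$ and $y$, we have $\|\rho\widehat G(\eta)\|\le K\|\rho\|$ and $\|\rho G(y)\|\le Ke^{-\eta y}\|\rho\|$.*

*(b) Let $\rho$ be admissible. For fixed $y$ and almost every path started from $|\rho|$, each visit to level $y$ at a time $t>0$ lies inside a linear piece of the path. If $\chi$ is bounded, and continuous on each layer, then $y\mapsto\rho G(y)\chi$ is continuous for $y>0$. It is right-continuous at $0$ if $\chi=0$ on $E^+$.*

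**Lemma 2.** *Let $\Re\beta=\eta$ and $z=(i,x)$, where $x$ lies in a layer, or $x=0$ and $i\in\mathcal S_-$. Then $\widehat G(\beta)(z,\cdot)$ is the only admissible measure whose density $\mathbf g$ and atom $\mathbf p$ satisfy*
$$\mathbf g'=\mathbf g\,\mathbf Q_a(\beta)\ \text{ on }I_a\setminus\{x\},\qquad \mathbf Q_a(\beta)=(\mathbf T+\beta\mathbf R_a)\mathbf C^{-1},\tag{4}$$
*with $\mathbf g$ continuous at $L_1,\dots,L_{m-1}$, and*
$$\big(\mathbf g(x+)-\mathbf g(x-)\big)\mathbf C=\mathbf e_i\ \text{ if }x>0,\qquad \mathbf g(0+)\mathbf C=\mathbf p(\mathbf T+\beta\mathbf R_0)+\mathbf e_iI(x=0).\tag{5}$$
*Moreover, $|\mathbf g(x')|\le KV(x)/V(x')$.*

**Remark 1.** On each interval, $\mathbf g$ is a vector times a matrix exponential. Admissibility confines the last of these vectors to the invariant subspace of $\mathbf Q_m(\beta)$ for the eigenvalues with real part below $-\gamma$. So $\widehat G(\beta)$ is obtained from one linear system, whose size is bounded in terms of $|\mathcal S|$ and $m$.

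We write $\widehat G(\beta;x,x')$ for an entry $g_j(x')$ when $x'>0$, and for $p_j$ when $x'=0$. The phases $i,j$ are suppressed, here and in other kernels.

### 2.2 First return to level zero

**Lemma 3.** *Let $\mu$ be admissible and carried by $E^+$, and put $\rho=\mu-\mu\Psi$. Then*
$$\mu\Psi=\rho M,\qquad\text{that is,}\qquad \rho(I+M)=\mu.\tag{6}$$
*For $D\subset E^-$, let $M_D$ be the restriction of $M$ to $D\times D$. Then, with $K$ independent of $D$,*
$$\|\zeta\|\le K\|\zeta(I+M_D)\|\quad\text{for all admissible }\zeta\text{ on }D.\tag{7}$$

**Proof:** By Lemma 1(b), the first return is a downcrossing. The strong Markov property gives $\mu M=\mu\Psi+\mu\Psi M$, which is (6).

Let $\Pi_D$ be the kernel of the first visit to level zero with $Z\in D$. Then $M_D=\sum_{n\ge1}\Pi_D^n$, so $(I+M_D)(I-\Pi_D)=I$. Since $0\le\Pi_D\le M$, Lemma 1(a) gives (7). ∎

## 3 Main result

We first write $M$ explicitly, then locate the singularities of $\mu\Psi$, and finally construct the matrices.

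### 3.1 An explicit form of $M$

For a class $\mathcal C$, let $c$ be its rate, $\sigma(x)$ its slope and $\mathbf T_{\mathcal C}$ its diagonal block of $\mathbf T$. Since $\mathbf T$ is irreducible and $\mathcal C\neq\mathcal S$, the matrix $e^{\mathbf T_{\mathcal C}t}$ decays exponentially.

Let $G_0$ and $M_0$ be the parts of $G$ and $M$ due to visits made before $\varphi$ leaves its initial class and before $X$ is at $0$. Put $G_1=G-G_0$ and $M_1=M-M_0$. On the block of $\mathcal C$, for $x,x'>0$,
$$\widehat G_0(\beta;x,x')=|c|^{-1}\,e^{\beta\int_x^{x'}\sigma}\,e^{\mathbf T_{\mathcal C}(x'-x)/c}\,I\big((x'-x)c>0\big).\tag{8}$$

Such a path can return to level zero only in a different layer. Let $\mathbf f$ be a density on one class and one layer, extended by zero. On each layer further in the direction of $c$, the part of its image under $M_0$ that lies in $E^-$ is
$$|A'|\,\mathbf f(A(x'))\,e^{\mathbf T_{\mathcal C}(x'-A(x'))/c},\tag{9}$$
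where $A$ is the affine map determined by $\int_{A(x')}^{x'}\sigma=0$. In particular, $M_0^m=0$.

A *ray* $w$ from $(i,x)$ to $(j,x')$ is a path in $[0,\infty)$ made of finitely many segments. Each segment lies in one layer, carries a class, and is traversed in the direction of the rate $c$ of that class. Consecutive segments meet at one of the points $L_a$. The empty path is allowed when $x=x'=0$. We regard the layers and classes of a ray as fixed, and let $x$ and $x'$ vary in their layers. If the segments have displacements $\Delta_s$ and slopes $\sigma_s$, put
$$\ell_w(x,x')=\sum_s\sigma_s\Delta_s,\qquad |w|=\sum_s|\Delta_s|\ \ge|x-x'|.$$
The function $\ell_w$ is affine.

A ray with $x,x'>0$ and a single segment is *direct*. It exists only on one side of the diagonal $x=x'$, and its terms below are zero on the other side.

Each contact of a ray with $0$ counts as one *change*. So does each other place where the class differs between consecutive terms of the sequence formed by $i$, the segments and $j$. Let $n(w)$ be the number of changes, except that $n(w)=1$ for direct rays and for rays with no change.

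**Lemma 4.** *There are $K_0,\delta>0$ and $\beta_0\ge2K_0^2$ with the following properties. At most $K_0^n$ rays have $n(w)=n$. If $\gamma+|\eta|\max|\sigma|\le\delta/2$, $\Re\beta=\eta$ and $|\beta|\ge\beta_0$, then*
$$\widehat G_1(\beta;x,x')=\sum_we^{\beta\ell_w(x,x')}F_w(\beta;x,x').\tag{10}$$
*The functions $F_w$, constructed in the proof, are analytic on all of $|\beta|\ge\beta_0$, where*
$$|\partial_x^d\partial_{x'}^lF_w|\le K_0^{d+l}\,(K_0/|\beta|)^{n(w)}\,e^{-\delta|w|}.\tag{11}$$

**Proof:** We have $\mathbf Q_a/\beta=\mathrm{diag}(\sigma_i^a)+\mathbf T\mathbf C^{-1}/\beta$. By Assumption 2 and analytic perturbation theory [9, Chapter II, §4], there is a matrix $\mathbf W_a(\beta)$, analytic at infinity and equal to $\mathbf I$ there, such that $\mathbf W_a\mathbf Q_a\mathbf W_a^{-1}$ is block diagonal with respect to the classes. Its block for $\mathcal C$ is
$$\beta\sigma\mathbf I+\mathbf D_{a,\mathcal C}(\beta),\qquad \mathbf D_{a,\mathcal C}(\beta)=\mathbf T_{\mathcal C}/c+O(1/\beta).$$

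Write $\mathbf g=\mathbf v\mathbf W_a$, and call the blocks of $\mathbf v$ waves. Over a displacement $\Delta$ with $\Delta c>0$, equation (4) multiplies a wave by $e^{\beta\sigma\Delta}e^{\mathbf D_{a,\mathcal C}\Delta}$. For large $|\beta|$, the second factor has norm at most $Ke^{-\delta|\Delta|}$. The other conditions of Lemma 2 determine the waves that leave a point from those that arrive there.

- A source at $x>0$ emits the waves $\mathbf e_i\mathbf C^{-1}\mathbf W_a^{-1}\mathrm{sign}(\mathbf C)=\mathbf e_i/|c_i|+O(1/\beta)$.
- At a threshold, $\mathbf v(L_a-)\mathbf W_a=\mathbf v(L_a+)\mathbf W_{a+1}$. So the outgoing waves are the incoming ones times a matrix $\mathbf I+O(1/\beta)$.
- At $0$, we have $\mathbf v\mathbf W_1\mathbf C=(\beta\mathbf p)(\mathbf R_0+\mathbf T/\beta)+\mathbf e_iI(x=0)$. At $\beta=\infty$ this is uniquely solvable for $\beta\mathbf p$ and the outgoing waves, and the latter vanish. So $\mathbf p$ and the outgoing waves depend on the data through coefficients that are $O(1/\beta)$.

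All these coefficients are analytic at infinity. Let $F_w$ be the product, along $w$, of the relevant blocks of these coefficients and of the factors $e^{\mathbf D_{a,\mathcal C}\Delta_s}$. If $x'>0$, the product ends with the relevant part of column $j$ of $\mathbf W_a$. Every change contributes a factor $O(1/\beta)$.

A ray with $n$ changes has at most $m(n+1)$ segments. This gives the count of rays, and it gives (11) for the rays with a change. The rays with no change have $\sum_we^{\beta\ell_w}F_w(\infty)=\widehat G_0$. For these rays we replace $F_w$ by $F_w-F_w(\infty)$, and (11) follows from Schwarz's lemma.

For $\Re\beta=\eta$ and $|\beta|\ge\beta_0$, the series converges absolutely, together with its $x'$-derivative. With $\widehat G_0$ added back, it is admissible and satisfies the conditions of Lemma 2 by construction. Uniqueness gives (10). ∎

From now on, $\gamma$ and $\eta$ also satisfy the condition in Lemma 4. Fix $\omega\ge\beta_0+|\eta|$. Let $\Gamma$ be the segment from $\eta-\mathrm i\omega$ to $\eta+\mathrm i\omega$. Let $\Gamma_L$ and $\Gamma_R$ be the left and right half-circles with the same initial and final points.

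For a ray ending in a layer, let $x'=B_w(x)$ be the solution of $\ell_w(x,x')=0$. The map $B_w$ is constant if the ray starts at $0$. Otherwise it has an affine inverse $A_w$, whose derivative is a ratio of two slopes.

**Lemma 5.** *On admissible measures, for $y>0$ and also for $y=0$ with destination in $E^-$, the operator $G_1(y)$ has the kernel*
$$\frac1{2\pi\mathrm i}\int_\Gamma e^{-\beta y}\,\widehat G_1\,d\beta-\sum_w\frac1{2\pi\mathrm i}\int_{\Gamma_w}e^{\beta(\ell_w-y)}F_w\,d\beta,\qquad \Gamma_w=\begin{cases}\Gamma_L,&\ell_w>y,\\ \Gamma_R,&\ell_w\le y.\end{cases}\tag{12}$$
*Write the resulting kernel of $M_1$ as $\sum_wH_w(x,x')$, counting the integral over $\Gamma$ as one more direct ray. There are $\epsilon_w>0$ with $\sum_w\epsilon_w<\infty$ such that*
$$|\partial_{x'}^lH_w(x,x')|\le K^l\epsilon_w\,V(x)/V(x')\qquad\text{for }x'\ne B_w(x).\tag{13}$$
*For $x'=0$ this holds with $l=0$. The derivative $\partial_{x'}^lH_w$ is continuous across $x'=B_w(x)$ if $l\le n(w)-2$. For rays starting in a layer, the jump $J_{w,l}(x')=\partial_{x'}^lH_w(A_w(x')-,x')-\partial_{x'}^lH_w(A_w(x')+,x')$ satisfies*
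$$|J_{w,l}^{(d)}(x')|\le K^{l+d}\epsilon_w\,V(A_w(x'))/V(x').\tag{14}$$

**Proof:** On the part of the line $\Re\beta=\eta$ outside $\Gamma$, the series (10) converges in $L^2$, so it can be inverted term by term. Each $F_w$ is analytic outside the circle and vanishes at infinity. For $y\neq\ell_w$, Jordan's lemma therefore replaces the integral over the two half-lines by minus the integral over $\Gamma_w$. This proves (12) for almost every $y$.

On $\Gamma_w$ we have
$$|e^{\beta(\ell_w-y)}|\,e^{-\delta|w|}\le e^{\eta(\ell_w-y)-\delta|w|}\le e^{-\eta y}\,V(x)/V(x').$$
Hence (12) is dominated and right-continuous in $y$. The pathwise proof of Lemma 1(b) applies to $G_0$ as well as to $G$. So the identity extends to all the stated values of $y$.

For the rays, (13) and (14) follow from the last display and (11), with $\epsilon_w=K(K_0/\beta_0)^{n(w)}$. For a ray that is not direct, the jump of $\partial_{x'}^lH_w$ at $\ell_w=0$ is a multiple of the integral of $(\beta\sigma+\partial_{x'})^lF_w$ around the full circle. The integrand is $O(|\beta|^{l-n(w)})$ at infinity, so the integral vanishes for $l\le n(w)-2$.

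For the integral over $\Gamma$, Lemma 2 gives $\partial_{x'}^l\widehat G=\widehat G\,\mathbf Q_a^l$, with the constant jump $\mathbf C^{-1}\mathbf Q_a^l$ on the diagonal. Together with the bound in Lemma 2 and the explicit form (8), this gives (13) and (14) for that term. ∎

### 3.2 The singularities of $\mu\Psi$

For $s\ge0$, let
$$\mathcal B(s)=\big\{B_{w_q}\circ\dots\circ B_{w_1}(L_a):\ 0\le a<m,\ q\ge0,\ n(w_1)+\dots+n(w_q)\le s\big\},\tag{15}$$
and put $\mathcal B_k=\mathcal B(m(k+1))$. These sets depend only on the rates and thresholds. By the count in Lemma 4, $|\mathcal B_k|\le e^{K(k+1)}$.

Call a measure $\mu$ on $E^+$ *regular* if it consists of an atom at $0$ on $\mathcal S_-$ and a density $\boldsymbol\nu$ such that, for some $\lambda>0$,
$$|\boldsymbol\nu^{(l)}(x)|\le K^{l+1}e^{-\lambda x}\qquad\text{on every layer, for all }l\ge0.$$
Piecewise matrix-exponential densities have this property once their breakpoints are listed as thresholds. We take $\gamma<\lambda$.

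**Lemma 6.** *Let $\mu$ be regular. Then $\rho=\mu-\mu\Psi$ is admissible. For every $k\ge0$, its density $\mathbf f$ is $C^k$ outside $\mathcal B_k$, and there*
$$|\mathbf f^{(k)}(x)|\le e^{K(k+1)^2}/V(x).$$

**Proof:** We have $|\mu\Psi|\le|\mu|M$, and $|\mu|M$ is admissible by Lemma 1, (9) and Lemma 5. So $\rho$ is admissible. By (6) and $M_0^m=0$,
$$\rho=\sum_{j=0}^{m-1}(\mu-\rho M_1)(-M_0)^j.$$

We use induction on $k$. Let $q_k=\max_{l\le k}\sup_{x\notin\mathcal B_l}V(x)|\mathbf f^{(l)}(x)|$ and $q_{-1}=0$. Suppose that $\mathbf f$ is $C^l$ outside $\mathcal B_l$ for all $l<k$, and that $q_{k-1}<\infty$.

Let $f$ be the component of $\mathbf f$ in the initial phase and layer of a ray $w$, extended by zero. In the sense of distributions on the final layer,
$$\frac{d^k}{dx'^k}\int f(x)H_w(x,x')\,dx=\int f(x)\,\partial_{x'}^kH_w\,dx+A_w'\sum_{l=n(w)-1}^{k-1}\big(J_{w,l}\cdot f\circ A_w\big)^{(k-1-l)}.\tag{16}$$
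The integral on the right is continuous in $x'$. The sum is empty if $n(w)>k$. Otherwise it contains derivatives of $f$ of order at most $k-n(w)$, so it is continuous outside $B_w(\mathcal B_{k-n(w)})\subset\mathcal B(mk+1)$.

The atom of $\rho$ contributes multiples of $H_w(0,x')$. These are $C^k$, except at $B_w(0)$ when $n(w)\le k+1$. Such points also lie in $\mathcal B(mk+1)$.

Sum over $w$, using (13), (14) and Leibniz's rule. We find that $\rho M_1$ has a $C^k$ density outside $\mathcal B(mk+1)$, whose derivatives up to order $k$ are at most $K^{k+1}(1+q_{k-1})/V$. The same is true of $\mu$.

By (9), each application of $M_0$ multiplies such a bound by at most $K^{k+1}$. It moves the exceptional points by maps $B_w$ with $n(w)=1$. Hence $\mathbf f$ is $C^k$ outside $\mathcal B(mk+m)=\mathcal B_k$, and $q_k\le K^{k+1}(1+q_{k-1})$. This recursion gives the bound. ∎

### 3.3 The matrices

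Fix $\kappa>0$. Cut $[0,k^2]$ into cells at the points of $\mathcal B_k$ and at the multiples of $h=e^{-\kappa k}$. For each phase and cell, take the normalised Legendre polynomials of degree less than $k$. Add the indicators of the states $(i,0)$, $i\in\mathcal S_-$.

These functions $b_1,\dots,b_N$ are orthonormal for the measure $dz$ that consists of Lebesgue measure and unit masses at those states. Each is supported in $E^+$ or in $E^-$, and we partition vectors and matrices accordingly. Define
$$\boldsymbol\mu=\Big[\int b_\alpha\,d\mu\Big],\qquad \mathbf M=\Big[\iint b_\alpha(z)\,M(z,dz')\,b_{\alpha'}(z')\,dz\Big],$$
$$\boldsymbol\Psi_k=\mathbf M^{+-}(\mathbf I+\mathbf M^{--})^{-1},\qquad \xi_k(dz)=\boldsymbol\mu^+\,\boldsymbol\Psi_k\,\mathbf b^-(z)\,dz.\tag{17}$$
The entries of $\mathbf M$ are explicit by (9) and (12).

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, that $\mu$ is regular, and that $\kappa$ is large enough. Then for all large $k$ the matrix $\mathbf I+\mathbf M^{--}$ is invertible, and, for small enough $\gamma$,*
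$$N\le e^{Kk},\qquad \|\mu\Psi-\xi_k\|\le e^{-k^2/K}.$$
*In particular, total variation error $\varepsilon$ is reached with $N\le\exp\big(K\sqrt{\log(1/\varepsilon)}\big)$ for small $\varepsilon$.*

**Remark 2.** The error can be checked without knowing the constants. In the proof of Lemma 3 with $D=E^-$, the kernel $\Pi_D$ is substochastic. Hence
$$\|\mu\Psi-\xi_k\|_{TV}\le2\|(\mu-\xi_k)M-\xi_k\|_{TV}.$$

**Remark 3.** Formula (12) holds for every large radius $\omega$. With $\omega=e^k$ and any fixed $s>0$, the rays with $n(w)>sk$ contribute $O(e^{-sk^2/2})$ to the kernel of $M$. So only $e^{O(k)}$ integrals over compact contours are needed. We measure size by $N$ and do not analyse quadrature or rounding errors.

**Proof:** The bound on $N$ follows from the bound on $|\mathcal B_k|$. Let $P$ be the projection onto the span of the measures $b_\alpha\,dz$. It keeps the atom at $0$ and discards all mass above $k^2$. On a cell of length $s$ its kernel is at most $k^2/s$ in modulus, so $\|P\|\le Kk^2$. Formula (17) says that $\xi_k=(\mu P-\xi_k)MP$.

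**Step (i).** We show that, for large $k$ and every $\zeta=\zeta P$ on $E^-$,
$$\|\zeta\|\le Kk^{2m}\,\|\zeta(I+MP)\|.\tag{18}$$
In this step, restrict $M$, $M_0$ and $M_1$ to $D=E^-\cap\{x\le k^2\}$.

For an admissible measure $s$ on $D$ with density $\mathbf s$, extended by zero, put $\|s\|_{BV}=\|s\|+\int V\,|d\mathbf s|$. Since $P$ preserves constants on each cell,
$$\|s(P-I)\|\le Kk^2h\,\|s\|_{BV}.$$
By (9), $M_0$ is bounded for $\|\cdot\|_{BV}$. Now take $s=\zeta M_1$. Formula (16) for the first derivative holds for any integrable $f$. With (13) and (14) it gives $\|s\|_{BV}\le Kk^2\|\zeta\|$, where $k^2$ is the length of the interval.

Put $\vartheta=\zeta(I+MP)$. Since $P$ preserves phases and layers, $(M_0P)^m=0$. Therefore
$$\zeta=\sum_{j<m}(\vartheta-sP)(-M_0P)^j.$$
We also have the telescoping identity
$$sP(M_0P)^j-sM_0^j=\sum_{l=0}^jsM_0^l(P-I)(M_0P)^{j-l}.$$
Hence $\zeta+s(I+M_0)^{-1}$ has norm at most $Kk^{2m}\|\vartheta\|+Kk^{2m+2}h\|\zeta\|$. Multiplying by $I+M_0$ gives the same bound for $\zeta(I+M_D)$, and by (7) for $\zeta$ itself. Since $k^{2m+2}h\to0$, this proves (18). In particular, $\mathbf I+\mathbf M^{--}$ is invertible.

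**Step (ii).** Let $\rho=\mu-\mu\Psi$, and take $\gamma$ so small that Lemma 6 also holds for $2\gamma$. No cell contains a point of $\mathcal B_k$ in its interior. Taylor's theorem on each cell, and the tail bound from Lemma 6, give
$$\|\rho-\rho P\|\le Kk^2h^ke^{K(k+1)^2}+Ke^{-\gamma k^2}.$$
Here $K$ does not depend on $\kappa$. Since $h^k=e^{-\kappa k^2}$, the right side is at most $Ke^{-\gamma k^2}$ when $\kappa$ is large.

By (6), the measure $\zeta=\mu\Psi P-\xi_k$ satisfies $\zeta(I+MP)=(\rho-\rho P)MP$. So (18) gives $\|\zeta\|\le Kk^{2m+2}e^{-\gamma k^2}$. Finally, $\|\mu\Psi-\mu\Psi P\|\le\|\rho-\rho P\|$, because $\mu$ and $\mu\Psi$ live on $E^+$ and $E^-$ respectively. ∎

## 4 The stationary distribution

In [4], the stationary distribution is found from a fixed point of an operator that involves $\Psi$. In fact, one application of $\Psi$ to a known measure suffices. The law $\pi$ has an atom at $0$ on $\mathcal S_-$ and a matrix-exponential density [2]. So the measure $\mu(dz)=r(z)I(z\in E^+)\,\pi(dz)$ is regular.

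**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\bar r<0$. For this $\mu$, the stationary law satisfies*
$$\mathbb P(Z\in\cdot\,,Y>y)=(\mu-\mu\Psi)G(y)\quad(y>0),\qquad \mathbb P(Z\in\cdot\,,Y=0)=\pi-\frac{\mu\Psi}{|r|}\ \text{ on }E^-,\tag{19}$$
*and $\mathbb P(Z\in E^+,Y=0)=0$. Replacing $\mu\Psi$ by the measure $\xi_k$ of Theorem 1 changes each right side by at most $Ke^{-k^2/K}$ in total variation, uniformly in $y$.*

**Proof:** Let $Z$ be stationary on the whole time axis, and put $S(s)=\int_{-s}^0r(Z(t))\,dt$. By Loynes' construction [12], $Y=\sup_{s\ge0}S(s)$. For $\psi\ge0$, a change of variables along the running maximum gives
$$\int_0^Y\psi(y)\,dy=\int_0^\infty\psi(S(s))\,r(Z(-s))\,I\big(S(s)>S(s')\text{ for }0\le s'<s\big)\,ds.$$
The indicator says that the unreflected level started at time $-s$ stays positive on $(-s,0]$.

Multiply by $\chi(Z(0))$, take expectations, and shift time by $s$. We obtain
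$$\int_0^\infty\psi(y)\,\mathbb E[\chi(Z);Y>y]\,dy=\int\mu(dz)\,\mathbb E_z\int_0^\theta\chi(Z(s))\,\psi(\widetilde Y(s))\,ds.$$
Let $\psi$ be bounded with compact support in $(0,\infty)$. By the strong Markov property at $\theta$, the right side equals $\int\psi(y)\,(\mu-\mu\Psi)G(y)\chi\,dy$.

Lemma 1(b) now gives the first identity for every $y>0$. Letting $y\downarrow0$ and using (6) gives the second. On $E^+$ the level is increasing, so $Y>0$ almost surely there. The error bound follows from Theorem 1 and Lemma 1(a), since $\eta>0$. ∎

## 5 An example in which the rate is optimal

Let $\mathcal S=\{1,2,3\}$, and take
$$(c_1,c_2,c_3)=(1,-1,-1),\qquad (r_1,r_2,r_3)=\begin{cases}(1,1,-3),&0\le x<1,\\(2,1,-3),&x>1.\end{cases}\tag{20}$$
The slopes are $(1,-1,3)$ below the threshold and $(2,-1,3)$ above it, so Assumption 2 holds.

Let $F(v)=\mathbb P(X\le v,Y=0)$ in stationarity. Let $e_N$ be the infimum of $\sup_{[0,1]}|F-\widetilde F|$ over all functions $\widetilde F$ with at most $N$ pieces. Each piece is an interval on which $\widetilde F(v)=\mathbf a\,e^{\mathbf Av}\,\mathbf a'$, for some complex vectors and a complex matrix of order at most $N$. This includes piecewise polynomials of degree less than $N$.

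**Theorem 3.** *Consider (20) with any generator $\mathbf T$ that has positive off-diagonal entries and makes both mean drifts negative.*

*(a) At every point $2j/3^n\in(0,1)$ with $3\nmid j$, some derivative of $F$ of order at most $4n-2$ has a jump of modulus at least $e^{-Kn}$. In particular, the density $F'$ is not $C^\infty$ on any subinterval of $(0,1)$.*

*(b) For all large $N$,*
$$\exp(-K\log^2N)\le e_N\le\exp(-K^{-1}\log^2N).$$

**Remark 4.** These generators form a nonempty open set. If $T_{ij}=1$ for all $i\ne j$, then $\pi$ has density $(\frac13,\frac16,\frac16)e^{-x}$ and atom $(0,\frac16,\frac16)$, and $\bar r=(e^{-1}-1)/3<0$.

The mechanism is as follows. The atom at $X=Y=0$ sends mass along the line $y=x$. This singularity is reflected at the threshold and at both axes. At each reflection it becomes one derivative smoother, and it keeps branching.

### 5.1 Reflection of singularities

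Let $u_j(x,y)\,dx=\mathbb P(\varphi=j,X\in dx,Y\le y)$ and $p_j(y)=\mathbb P(\varphi=j,X=0,Y\le y)$. By (19), (4) and (5), the usual balance equations hold in the sense of distributions for $y>0$:
$$c_j\partial_xu_j+r_j\partial_yu_j=(\mathbf u\mathbf T)_j,\qquad \mathbf u(1-,y)=\mathbf u(1+,y),\tag{21}$$
$$u_1(0,y)=T_{21}p_2+T_{31}p_3,\qquad r_jp_j'=(\mathbf p\mathbf T)_j+u_j(0,y)\quad(j=2,3).\tag{22}$$
At $y=0$ we have $u_1=u_2=0$, $u_3=F'$ and $p_2=0$. Also $p_3(0)>0$, because a long sojourn in phase 3 empties both buffers.

A *line of type $i$* is a maximal segment of slope $\sigma_i$ in one of the two strips $I_a\times(0,\infty)$.

**Lemma 7.** *For every $k$, finitely many such lines cut the strips into cells on which $\mathbf u$ is $C^k$ with bounded derivatives. The jumps of $\partial_y^l\mathbf u$, $l\le k$, are smooth along each whole line. The function $\mathbf p$ is piecewise $C^k$.*

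**Proof:** By (19), it suffices to treat $\rho G(y)$, with $\rho$ as in Lemma 6. Differentiate (12) in $y$, as in (16). The discontinuity of a term now lies at $\ell_w(x,x')=y$, which we write as $x=A_w(x',y)$.

The estimates of Lemma 5 show that the $l$th derivative is a bounded continuous function plus finitely many bounded terms of two kinds. A term of the first kind is a smooth function times $f^{(d)}(A_w(x',y))$, with $d\le l$. The terms from $G_0$ are of this kind. A term of the second kind comes from the atom of $\rho$ and is smooth on each side of $\ell_w(0,x')=y$.

By Lemma 6, each term jumps only across finitely many lines $\ell_w(x_0,x')=y$, and it does so by a smooth amount. These lines have the slope of the last segment of $w$. The derivatives in $x$ are then given by (21). The same argument with $x'=0$ applies to $\mathbf p$. ∎

On a line of type $i$, let $\mathbf J_l(x)$ be the value of $\partial_y^l\mathbf u$ above the line minus its value below, and put $\mathbf J_{-1}=\mathbf 0$. Taking jumps in (21) gives
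$$(r_j-c_j\sigma_i)J_{l,j}+c_jJ_{l-1,j}'=(\mathbf J_{l-1}\mathbf T)_j.$$
The *order* of the line is the least $k$ with $\mathbf J_k\not\equiv\mathbf 0$, or $\infty$ if there is none. Its *amplitude* is $J=J_{k,i}$. Taking $l=k$ and $l=k+1$, we get
$$c_iJ'=T_{ii}J,\qquad J_{k,j}=0,\qquad J_{k+1,j}=\frac{T_{ij}J}{r_j-c_j\sigma_i}\qquad(j\ne i).\tag{23}$$
Let $o_i(s)$ be the order of the line $y=s+\sigma_i(x-1)$ in the strip $0<x<1$.

**Lemma 8.** *The orders obey the following rules.*

*(i) For $0<t<1$, $o_1(t)=o_2(-t)=o_3(3t)+1$. If $o_3(3t)=k<\infty$, with amplitude $J$ at $y=0$, then $F^{(k+1)}$ jumps by $\pm3^kJ$ at $1-t$.*

*(ii) For $s>0$, $o_2(s)=o_3(s)=o_1(s)+1$.*

*(iii) For $s>1$, $o_1(s)\ge1+\min\{o_2(s-2),o_3(s+2)\}$, with equality if $o_2(s-2)<o_3(s+2)$.*

*(iv) $o_1(1)=0$.*

*In each equality in (i)–(iii) with finite orders, the new amplitude is at least $1/K$ times the incoming one in modulus.*

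**Proof:** (i) Three lines meet at a point $(x_0,0)$, $x_0\notin\{0,1\}$. Suppose that on these lines $u_j$ has no jumps of order below $l$. Passing around the point shows that $\partial_x^lu_j(\cdot,0)$ jumps at $x_0$ by
$$-\sum_i\mathrm{sign}(\sigma_i)\,(-\sigma_i)^l\,J_{l,j}^{(i)},$$
where the superscript gives the type of the line. This sum vanishes for $j=1,2$.

Let $k$ be the least of the three orders, and suppose that it is finite. By (23), at order $k$ each line affects only its own component. So only the line of type 3 has order $k$, and $u_3(\cdot,0)=F'$ has the stated jump. For $x_0<1$, the sum at order $k+1$ shows that the line of type $j=1,2$ has amplitude of modulus $3^{k+1}T_{3j}|J|/|r_j-3c_j|$.

(ii) First consider the strip $x>1$. A line of type 3 is unbounded there, and by (23) its amplitude would grow exponentially in $x$. By Lemma 7 its order is therefore $\infty$. A line of type 2 meets $y=0$ at some $x_0>1$, so by the argument in (i) its order is also $\infty$.

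At $(1,s)$, the jumps on the two sides of the threshold have equal sums, by (21). At the least order present, this shows that the two lines of type 1 have the same order $k$ and amplitude $J$, and that the other lines have higher order. At order $k+1$, the inner line of type $j=2,3$ has amplitude
$$T_{1j}J\Big(\frac1{r_j-2c_j}-\frac1{r_j-c_j}\Big).$$
This equals $-T_{12}J/6$ for $j=2$ and $-T_{13}J/2$ for $j=3$.

(iii) The three lines meet at $(0,s-1)$. Let $k$ be their least order. By (22), $\mathbf p$ is $C^k$ there, and hence so is $u_1(0,\cdot)$. So the line of type 1 has order greater than $k$, which proves the inequality.

Suppose that only the line of type 2 has order $k$, with amplitude $J$. Then $p_2^{(k+1)}$ jumps by $J$ and $p_3^{(k+1)}$ does not jump. Thus $\partial_y^{k+1}u_1(0,\cdot)$ jumps by $T_{21}J$. By (23), the line of type 2 accounts for $T_{21}J/2$, and the line of type 3 contributes nothing. So the line of type 1 has order $k+1$ and amplitude $T_{21}J/2$.

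(iv) The only lines through the origin are $y=x$ and $y=3x$, and $u_1$ is continuous across the second. We have $u_1(x,0)=0$, whereas $u_1(0,0+)=T_{31}p_3(0)>0$. So $u_1$ jumps across $y=x$. ∎

### 5.2 Proof of Theorem 3

**Part (a).** Suppose that $0<t<1$ and $o_3(3t)=k<\infty$. By (i) and (ii),
$$o_1(t)=o_2(-t)=k+1,\qquad o_2(t)=o_3(t)=k+2.$$
Let $k^*$ be the minimum of $o_1(s)$ over all $s>1$ in $\pm t+2\mathbb Z$. By (ii) and (iii), $k^*\ge1+\min\{k+1,k^*+1\}$, so $k^*\ge k+2$. Hence $o_3(4\pm t)\ge k+3$. The equality case of (iii) now gives $o_1(2-t)=k+2$ and $o_1(2+t)=k+3$. By (ii),
$$o_3(t)=k+2,\qquad o_3(2-t)=k+3,\qquad o_3(2+t)=k+4.$$

Thus a singularity of $F$ at $1-t$ produces singularities at $1-t'$ for $t'=t/3$, $(2-t)/3$ and $(2+t)/3$. The order rises by at most 4. By Lemma 8 and (23), the amplitude falls by at most a constant factor.

By (iv) and (ii), $o_3(1)=1$, so we may start from $t=1/3$. In $n-1$ steps we reach every $t=j'/3^n\in(0,1)$ with $j'$ odd and not divisible by 3. The points $1-t$ are those listed in (a), and (i) gives the claim.

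**Part (b).** The upper bound follows from Theorem 2. Its approximation to $F$ has at most $e^{Kk}$ pieces, each matrix-exponential of order at most $k+K$.

For the lower bound we use Kronecker's observation that samples of a matrix-exponential function form a Hankel matrix of bounded rank. Let $n$ be the least integer with $3^{n-1}\ge N$. The $3^{n-1}$ points in (a) have disjoint open neighbourhoods of radius $3^{-n}$. So one of these points, $x_0$, has a neighbourhood that lies within a single piece of $\widetilde F$.

Put $d=8n$ and $\tau=e^{-\Lambda n}$, where the constant $\Lambda$ will be chosen large. The constants $K$ below do not depend on $\Lambda$. In this example every $\ell_w$ has integer coefficients and every slope divides 6, so $\mathcal B_d\subset6^{-2(d+1)}\mathbb Z$. The point $x_0$ lies in the same lattice. For large $\Lambda$, the interval $|v-x_0|\le(N+1)d\tau$ therefore lies in the chosen neighbourhood and contains no point of $\mathcal B_d$ other than $x_0$.

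Let $P_-$ and $P_+$ be the left and right Taylor polynomials of $F$ at $x_0$, of degree less than $d$. Let $F_*$ equal $P_-$ to the left of $x_0$ and $P_+$ to the right. By Lemma 6 and (19),
$$|F-F_*|\le e^{Kn^2}\tau^d\quad\text{on this interval}.$$

Sample all functions at the points $x_0+j\tau$, and let $\nabla$ be the backward difference in $j$. Put $s_j=(P_+-P_-)(x_0+j\tau)$ for $j\ge0$, and $s_j=0$ for $j<0$. Then $g_j=(\nabla^dF_*)_j=(\nabla^ds)_j$ vanishes unless $0\le j<d$. Summing $d$ times gives
$$\max_{0\le j<d}|s_j|\le4^d\max_j|g_j|.$$
By (a), $|(P_+-P_-)^{(l)}(x_0)|\ge e^{-Kn}$ for some $l\le4n$. The Lagrange polynomials for the nodes $0,\dots,d-1$ have coefficients at most $d!$ in modulus. Hence
$$e^{-Kn}\tau^l/l!\le d\cdot d!\,\max_{0\le j<d}|s_j|.$$
So $|g_{j_0}|\ge e^{-Kn^2}\tau^{4n}$ for some $0\le j_0<d$.

For a function $\phi$, form the matrix
$$\mathbf H(\phi)=\big[(\nabla^d\phi)_{j_0+(\alpha+\alpha'-N)d}\big]_{0\le\alpha,\alpha'\le N}.$$
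Then $\mathbf H(F_*)$ is $g_{j_0}$ times a permutation matrix of order $N+1$, while $\mathbf H(\widetilde F)$ has rank at most $N$. The spectral norm of their difference is therefore at least $|g_{j_0}|$. This gives
$$e^{-Kn^2}\tau^{4n}\le(N+1)2^d\Big(\sup_{[0,1]}|F-\widetilde F|+e^{Kn^2}\tau^{8n}\Big).$$
For large $\Lambda$, the last term contributes at most half of the left side. Hence $\sup_{[0,1]}|F-\widetilde F|\ge e^{-(K+4\Lambda)n^2}$. Since $n\le K\log N$, the proof is complete. ∎

## 6 Conclusions

For SFFMs with piecewise constant rates that satisfy Assumptions 1 and 2, the matrix $\mathbf M^{+-}(\mathbf I+\mathbf M^{--})^{-1}$ gives the first-return distribution from regular initial laws, and the stationary distribution when $\bar r<0$. The error is at most $\exp(-K^{-1}\log^2N)$. A single threshold can already make a stationary density non-smooth throughout an interval. For such a model, no piecewise matrix-exponential formula improves on this rate except in the constant.

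Zero rates and parallel directions in different classes are not covered, because a reflection then need not gain a derivative. The lower bound concerns representations of the whole distribution function. It leaves open whether a single number, such as $\mathbb P(Y=0)$, can be computed in time polynomial in $\log(1/\varepsilon)$.

## Appendix

**Proof of Lemma 1.** (a) The Perron eigenvalue $\varkappa$ of $\mathbf T+\gamma\mathbf C$ is negative for small $\gamma>0$, since its derivative at $0$ is the mean drift of $X$. Let $\mathbf v$ be its positive right eigenvector, and let $\tau_0$ be the hitting time of $\mathcal S_-\times\{0\}$. The process $e^{\gamma X(t)-\varkappa t}v_{\varphi(t)}$, stopped at $\tau_0$, is a martingale. So for $0<\epsilon<|\varkappa|$ and $z=(i,x)$,
$$\mathbb E_z\int_0^{\tau_0}e^{\epsilon t}V(X(t))\,dt\le KV(x).$$

Fix a state $o\in\mathcal S_-\times\{0\}$, and let $\tau$ be the first time that $Z$ enters $o$ from elsewhere. Split the path after $\tau_0$ into trials. Each trial runs for unit time, and then until $Z$ is next in the finite set $\mathcal S_-\times\{0\}$.

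By irreducibility, a trial contains an entrance to $o$ with probability bounded below. By the last display, its duration has an exponential moment. So for small $\epsilon$, the expectation of $e^{\epsilon\cdot\text{duration}}$ on the event of no entrance is uniformly less than 1. Summing over the trials gives the same display with $\tau$ in place of $\tau_0$. In particular, $\mathbb E_ze^{\epsilon\tau}\le KV(x)$.

We have $\mathbb E_o\widetilde Y(\tau)=\bar r\,\mathbb E_o\tau$. Hence $\mathbb E_oe^{\eta\widetilde Y(\tau)}<1$ when $\eta\bar r<0$ and $|\eta|$ is small. Taking also $|\eta|\max|r|\le\epsilon$ and summing over the cycles at $o$ gives the bound on $\widehat G(\eta)$.

Let $j_n$ be the number of phase jumps in $[n,n+1]$. In this interval the path has at most $(m+1)(1+j_n)$ linear pieces, and each piece meets a given level at most once. Since the speeds are bounded,
$$\sum_{t:\ \widetilde Y(t)=y}V(X(t))\le Ke^{-\eta y}\sum_{n\ge0}(1+j_n)\,e^{\eta\widetilde Y(n)}V(X(n)).\tag{24}$$
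The conditional mean of $j_n$ given the path up to time $n$ is bounded. So the bound on $\widehat G(\eta)$ shows that the last sum has mean at most $KV(x)$. This gives the bound on $G(y)$.

(b) The level $\widetilde Y$ has nonzero slopes and the sojourn times are exponential. So almost surely $\widetilde Y\neq y$ at every jump of $\varphi$.

It remains to consider the times at which $X$ arrives at some $L_a$. During a sojourn in a class with slope $\sigma$, the quantity $\widetilde Y-\int_0^X\sigma$ is constant while $X$ moves. An arrival at $(L_a,y)$ forces this constant to take one of finitely many values. But its law has no atoms. For the first sojourn this holds because $X(0)$ has a density, or else $X$ stays at $0$. For a later sojourn, Assumption 2 shows that the quantity had nonzero slopes during the preceding exponential holding time.

So the finitely many visits to level $y$ lie inside linear pieces, and they move continuously with $y$. As $y\downarrow0$, the only additional visit is an initial one in $E^+$. The continuity statements follow from (24) and dominated convergence. ∎

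**Proof of Lemma 2.** Let $U(\beta)$ be the part of (3) before the first jump of $\varphi$, and let $\mathbf T^\circ$ be the off-diagonal part of $\mathbf T$. Then $\widehat G=U\sum_{n\ge0}(\mathbf T^\circ U)^n$. So $\zeta=\widehat G(\beta)(z,\cdot)$ is admissible and solves
$$\zeta=U(z,\cdot)+\zeta\mathbf T^\circ U.$$

For admissible $\zeta$, this equation is equivalent to the conditions of the lemma. To see this, solve each scalar equation in (4) by variation of constants in the direction of $c_j$. For $c_j<0$ the integration starts from infinity. The homogeneous solution is then excluded, because it grows when $|\eta|\max|r|<\min_j|T_{jj}|$.

The difference $\zeta$ of two solutions satisfies $|\zeta|\le|\zeta|(\mathbf T^\circ U(\eta))^n$ for all $n\ge1$. The right sides sum to $|\zeta|\mathbf T^\circ\widehat G(\eta)$, which is finite by Lemma 1. So $\zeta=0$.

Finally, $|\widehat G(\beta)|\le\widehat G(\eta)$, so it suffices to prove the pointwise bound for $\beta=\eta$. Equations (4) and (5) give
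$$|\mathbf g(x')|\le K\int_{x'}^{x'+1}|\mathbf g|+K\,I(x'\le x\le x'+1).$$
By Lemma 1(a), the right side is at most $KV(x)/V(x')$. ∎
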